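# Sign Rigidity: The Least Token Shift of a Centered Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalization can reverse the sign of the dot product between two tokens, an effect known as token shift. UnitNorm avoids it by giving up centering. We ask whether another map, possibly nonlinear or discontinuous, could center its outputs and still flip fewer signs than LayerNorm. We consider isotropic tokens in dimension $D$, and call a normalization regular if its outputs have no outlier direction and its logits do not vanish. We prove that the flip probability of a regular normalization equals its mean distance from a rotated UnitNorm, up to factors independent of $D$. We then show that the smallest flip probability of a regular centered normalization is $(1+o(1))\sqrt{2/(\pi^3D)}$, which LayerNorm attains. Without regularity, rigidity still holds at flip probability $D^{-7/2}$, and it fails at $2D^{-1/3}$.

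## 1 Introduction

Transformers [1] compare tokens through dot products. With identical queries and keys, tokens $X,Y\in\mathbb R^D$ receive the attention logit $\langle X,Y\rangle/\sqrt D$. The tokens are usually first passed through Layer Normalization (LayerNorm, [2]). Without its learned parameters, this is a projection followed by a rescaling [3]:
$$
\mathrm{LN}(X)=\sqrt D\,\frac{\Pi X}{|\Pi X|},\qquad \Pi=I-\frac1D\mathbf 1\mathbf 1^\top .
$$

Huang, Kümmerle and Zhang [4] observed that centering can change the sign of a logit. They called this *token shift*, and proved that it has probability at least $40\%$ for Gaussian tokens with sufficiently large, aligned means. Their remedy is UnitNorm,
$$
\mathrm{UN}(X)=D^{k/2}\frac{X}{|X|},
$$
which preserves every sign and agrees with RMSNorm [5] at $k=1$.

This comparison concerns only a few particular maps. Subtracting the mean is one of many ways to produce an output whose features sum to zero. A nonlinear map can even store the discarded coordinate in the remaining ones, so that no information is lost. Does token shift come from subtracting the mean, or from being centered at all? And must a normalization with little token shift resemble UnitNorm?

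Our contributions are: 1) a dimension-free rigidity theorem, which identifies the token shift of a regular normalization with its distance from UnitNorm; 2) the sharp asymptotic minimum of token shift over regular centered normalizations; 3) a rigidity theorem for arbitrary measurable maps with polynomially small token shift, and an example showing that a restriction of this kind is necessary.

## 2 Token Shift in General Normalizations

As in the analysis of [4], we take queries and keys to be identical. Let $X,Y$ be independent tokens with a common rotation-invariant law on $\mathbb R^D\setminus\{0\}$, such as the standard Gaussian. Write $x=X/|X|$ and $y=Y/|Y|$. Some balance of signs is needed for our question: if the tokens share a large mean, even a constant map flips few signs.

### 2.1 Flip rate

A *normalization* is any measurable map $f:\mathbb R^D\to S^{D-1}$, with layer output $\sqrt D f(X)$. It is *centered* if $\langle f(X),\mathbf 1\rangle=0$ almost surely. The logits of UnitNorm with $k=1$ and of $f$ are
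$$
T=\sqrt D\,\langle x,y\rangle,\qquad K=\sqrt D\,\langle f(X),f(Y)\rangle .
$$
We define the *flip rate* and the *distance from UnitNorm* by
$$
\varepsilon(f)=\Pr(\operatorname{sgn}K\ne\operatorname{sgn}T),\qquad d(f)=\min_{U\in O(D)}\mathbb E|f(X)-Ux| .
$$

### 2.2 Linear centering

Projections provide the baseline (see Appendix A for proofs).

**Proposition 2.1 (Flip rate of a projection).** *Let $\Pi$ be an orthogonal projection of rank $D-m\ge D/2$, and let $f=\Pi x/|\Pi x|$. Then*
$$
\varepsilon(f)=\frac1\pi\,\mathbb E\arcsin|x-\Pi x|\le\frac12\sqrt{\frac mD}.
$$
*In particular, LayerNorm has flip rate $(1+o(1))\sqrt{2/(\pi^3D)}$.*

### 2.3 Outlier directions

A small flip rate does not by itself force $f$ to be near UnitNorm.

**Proposition 2.2 (Outlier features can hide from the signs).** *For large $D$ there is a normalization with $\varepsilon(f)\le2D^{-1/3}$ and $d(f)\ge1/2$.*

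The example gives each token one very large feature, which two tokens rarely share. Accordingly, for $\kappa\ge1$ we call $f$ **$\kappa$-regular** if
$$
\text{(R1)}\quad \mathbb E\big[f(X)f(X)^\top\big]\preceq\frac\kappa D I,
\qquad\qquad
\text{(R2)}\quad \mathbb E|K|\ge\frac1\kappa .
$$
Condition (R1) bounds the second moment of the layer output in every direction. Condition (R2) says that the logits do not collapse to zero.

**Remark 2.3.** Regularity asks for no continuity or symmetry. The maps of Proposition 2.1 are $2$-regular. So is UnitNorm. More generally, $f$ is $\kappa$-regular whenever $\mathbb E\langle\sqrt Df(X),v\rangle^4\le\kappa^2$ for all unit vectors $v$. Indeed, (R1) follows from Jensen's inequality. For (R2), every normalization satisfies
$$
\mathbb EK^2=D\|\mathbb Eff^\top\|_{\rm HS}^2\ge1,\qquad\text{and hence}\qquad \mathbb E|K|\ge(\mathbb EK^4)^{-1/2}. \tag{1}
$$

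## 3 Rigidity of UnitNorm

The results of this section are proved in Appendix B.

### 3.1 Flip rate as a distance

**Theorem 3.1 (Token shift measures the distance from UnitNorm).** *For every $\kappa\ge1$ there are $C$ and $D_0$ such that every $\kappa$-regular normalization in dimension $D\ge D_0$ satisfies*
$$
C^{-1}d(f)\le\varepsilon(f)\le C\,d(f).
$$

The main point is the lower bound. If few signs flip, then $K$ must be small on nearly orthogonal pairs. However, conditioning on such pairs barely changes the correlation of $K$ with directions orthogonal to $x$. This forces one fixed linear image of $f(X)$ to be nearly parallel to $x$. That linear map turns out to be nearly a multiple of an orthogonal matrix.

**Corollary 3.2 (Signs control logits and dimension).** *Under the assumptions of Theorem 3.1, with $C,c>0$ depending only on $\kappa$:*

1. *$\mathbb E|K-T|\le C\varepsilon(f)$.*
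2. *If $f$ takes values in a linear subspace of codimension $m$, then $\varepsilon(f)\ge c\sqrt{m/D}$.*

By Proposition 2.1, the second bound has the optimal order for every $1\le m\le D/2$.

### 3.2 The cost of centering

For centered maps we can also determine the constant.

**Theorem 3.3 (LayerNorm is asymptotically optimal).** *Fix $\kappa\ge2$. As $D\to\infty$,*
$$
\inf\{\varepsilon(f): f\text{ centered and }\kappa\text{-regular}\}=(1+o(1))\sqrt{\frac{2}{\pi^3D}} .
$$

The leading constant does not depend on $\kappa$. In the proof, Theorem 3.1 places every competitor within $O(D^{-1/2})$ of a rotated UnitNorm. At that scale, the flip rate is bounded below by a mean absolute logit error. The Borsuk–Ulam theorem then supplies a direction that the competitor has lost.

### 3.3 Removing regularity

**Theorem 3.4 (Very few flips force regularity).** *There are absolute constants $C$ and $D_0$ such that, for $D\ge D_0$, every normalization with $\varepsilon(f)\le D^{-7/2}$ is $C$-regular and satisfies $d(f)\le C\varepsilon(f)$. Moreover, every centered normalization has $\varepsilon(f)>D^{-7/2}$.*

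Together with Proposition 2.2, this shows that the threshold for unconditional rigidity is polynomially small in $D$.

## 4 Discussion

### 4.1 Related work

**Token shift**: The flip probability as a criterion for normalization is due to [4], where it is bounded for center-and-scale standardization. We instead optimize it over maps.

**Orthogonality preservers**: Uhlhorn's theorem [6] classifies the bijections of lines that preserve orthogonality in both directions; see [7] for spheres and other angles. Stability results for the related theorem of Wigner [8, 9] assume that the magnitudes of all inner products are nearly preserved. Their bounds must depend on the dimension [8]. An almost-everywhere version of exact distance preservation appears in [10]. Theorem 3.1 uses only signs, allows arbitrary errors on a fraction of the pairs, and is linear and dimension-free. Its conclusion holds in mean.

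**Recovery from one-bit data**: Ordinal embedding recovers points from exact comparisons in fixed dimension [11, 12]. Spectral methods recover the latent vectors of high-dimensional random geometric graphs [13], which is a guarantee for a particular estimator. Theorem 3.1 constrains every regular embedding that reproduces most signs.

**Sign-rank**: The dimension needed to represent a sign pattern has spectral lower bounds [14], probabilistic variants [15] and topological lower bounds [16, 17]. See [18] for recent work on approximate sign-rank. We know of no earlier bound that gives the cost of losing a single dimension when errors are averaged over both tokens.

**Techniques**: Lemma B.1(a) is a localized form of Forster's spectral argument [14]. The spectrum of averaging over orthogonal pairs was exploited by Klartag and Regev [19]. Finding an annihilating sign function by Borsuk–Ulam is the device behind the Hobby–Rice theorem [20].

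### 4.2 Choosing a normalization

Within this model, a designer who needs centered, regular outputs cannot improve on the token shift of LayerNorm to leading order. A designer who wants negligible token shift must use essentially UnitNorm, up to an orthogonal map and a scale. The orthogonal map does not affect the logits, which leaves the scale parameter $k$ of [4] as the only freedom.

## 5 Limitations

- **Irregular maps**: For arbitrary centered maps, we only place the optimal flip rate between $D^{-7/2}$ and $O(D^{-1/2})$. Condition (R1) cannot be dropped from Theorem 3.1, but we do not know whether (R2) can.
- **Token model**: We treat independent isotropic tokens, with identical queries and keys.
- **Practical scope**: The constants are not optimized. We report no experiments and make no claim about trained models.

## 6 Conclusion

For regular normalizations, preserving most signs forces closeness to UnitNorm, at a linear and dimension-free rate. Centering therefore has an unavoidable cost in token shift, and LayerNorm pays the asymptotic minimum.

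## A Flip Rates of Explicit Normalizations

*Proof of Proposition 2.1.* The sign of $K$ is that of $\langle\Pi x,y\rangle$. Given $x$, this differs from the sign of $\langle x,y\rangle$ with probability $\angle(x,\Pi x)/\pi$. The angle is $\arcsin|x-\Pi x|\le\frac\pi2|x-\Pi x|$, and $\mathbb E|x-\Pi x|^2=m/D$.

For $m=1$, use $\arcsin u=u+O(u^3)$ and $\mathbb E|x_1|=\sqrt{2/\pi}\,/\,\mathbb E|g|$, where $g$ is standard Gaussian in $\mathbb R^D$. ∎

The last identity also gives $\mathbb E|x_1|\ge\sqrt{2/(\pi D)}$. Applied in dimension $D-m$, this shows that $\mathbb E|K|\ge\sqrt{2/\pi}$. Since $\mathbb Eff^\top=\Pi/(D-m)$, these maps are $2$-regular.

*Proof of Proposition 2.2.* Let $m=\lceil D^{1/3}\rceil$, and let $\Pi$ delete the last $m$ coordinates. Let $u(x)$ be the standard basis vector indexing the largest of those coordinates. Set
$$
f=\frac{\Pi x+u(x)}{|\Pi x+u(x)|}.
$$
We have $u(x)=u(y)$ with probability $1/m$. Otherwise $K$ has the sign of $\langle\Pi x,\Pi y\rangle$. Thus $\varepsilon(f)\le1/m+\frac12\sqrt{m/D}\le2D^{-1/3}$.

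On the other hand, $|(I-\Pi)f|\ge1/\sqrt2$, whereas $\mathbb E|(I-\Pi)Ux|\le\sqrt{m/D}$ for every orthogonal $U$. Hence $d(f)\ge1/2$ for large $D$. ∎

This example satisfies (R2) with a constant $\kappa$, because $|K|\ge\frac12\sqrt D|\langle\Pi x,\Pi y\rangle|$ when $u(x)\ne u(y)$.

## B Proofs

Throughout, $D$ is large, and $C,c>0$ depend only on $\kappa$ unless stated otherwise. For a function $F$ we write $F=F(X)$, $F'=F(Y)$ and $\|F\|_p=(\mathbb E|F|^p)^{1/p}$. Matrices carry the Hilbert–Schmidt inner product.

**Conditioning.** Put $t=\langle x,y\rangle$. Conditioning on $t$ changes neither marginal law. Given $X$ and $t$,
$$
y=tx+\sqrt{1-t^2}\,z,\qquad z\text{ uniform on the unit sphere of }x^\perp. \tag{2}
$$
For $0<\tau\le1$, the symbols $\Pr_\tau$, $\mathbb E_\tau$ and $\|\cdot\|_{p,\tau}$ refer to conditioning on $|T|\le\tau$. The density of $T$ lies in $[1/6,1/2]$ on $[-1,1]$, so $\tau/3\le\Pr(|T|\le\tau)\le\tau$.

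**Spherical harmonics.** Let $F_k$ be the degree-$k$ harmonic component of $\mathbb E[F\mid x]$. We use the Funk–Hecke formula and Laplace's integral [21]:
$$
\mathbb E[\langle F,G'\rangle\mid t]=\sum_{k\ge0}P_k(t)\,\mathbb E\langle F_k,G_k\rangle,
\qquad P_k(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\xi\big)^k. \tag{3}
$$
Here $\xi$ is a coordinate of a uniform point of $S^{D-2}$. The $P_k$ are the orthogonal polynomials for the law of $t$, and $P_2(t)=(Dt^2-1)/(D-1)$.

For $\mathbb R^D$-valued $g$, put $B_g=D\,\mathbb E[gx^\top]$. Then $g_1=B_gx$, so
$$
D^{-1/2}\|B_g\|_{\rm HS}=\|B_gx\|_2\le\|g\|_2. \tag{4}
$$

**Moment comparison.** If a real polynomial $q(x,y)$ is homogeneous of degree at most two in each of $x$ and $y$, and $A$ is a matrix, then
$$
\|q\|_4\le C\|q\|_1,\qquad \|Ax\|_6\le C\|Ax\|_1, \tag{5}
$$
with $C$ absolute. Indeed, hypercontractivity [22] gives $\|q\|_4\le9\|q\|_2$ for Gaussian arguments. Factoring out the independent radii preserves this inequality, and Hölder's inequality gives the first bound. The second follows by taking $q=|Ax|^2$ and using Hölder's inequality again.

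### B.1 Proofs of Theorem 3.1 and Corollary 3.2

The proof uses three lemmas, which follow it.

*Proof of Theorem 3.1.* Composing $f$ with an orthogonal map changes neither $K$ nor regularity. We may therefore assume $d:=d(f)=\mathbb E|e|$, where $e=f-x$. Write $\varepsilon=\varepsilon(f)$. Then $\mathbb Eee^\top\preceq2(\kappa+1)I/D$, and
$$
K-T=\sqrt D\big(\langle e,y\rangle+\langle x,e'\rangle+\langle e,e'\rangle\big)=\sqrt D\big(\langle e,f'\rangle+\langle x,e'\rangle\big). \tag{6}
$$
By (R1), it follows that
$$
\mathbb E|K-T|\le(\sqrt\kappa+1)d. \tag{7}
$$

*Upper bound.* A flip requires $|K-T|\ge|T|$. By (7), flips with $|T|>1$ have probability at most $Cd$. For $s=2^{-j}$ with $j\ge0$, apply Lemma B.1(d) with $\tau=s$ and $g=e1_{|e|\le s}$. Chebyshev's inequality gives
$$
\Pr(\text{flip},\ s/2<|T|\le s)\le2s\Pr(|e|>s)+\frac Cs\,\mathbb E\big[|e|^2 1_{|e|\le s}\big].
$$
Summing the geometric series inside the expectations gives $\varepsilon\le Cd$.

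*Lower bound.* Let $\Lambda$ be sufficiently large in terms of $\kappa$; the constants below do not depend on $\Lambda$. Suppose that $D\ge\Lambda^4$ and $\varepsilon<\Lambda^{-9}d$. Then $0<d\le2$. We derive a contradiction by applying Lemma B.2 twice.

First we show that $d$ is small. By (R1), $\mathbb EK^2\le\kappa$. With $b=1/(4\kappa^3)$, condition (R2) and Hölder's inequality give
$$
\mathbb E|KT|\ge b\big(\kappa^{-1}-\sqrt{\kappa b}\big)=\frac1{8\kappa^4},
\qquad \mathbb E\big[|KT|1_{\rm flip}\big]\le C\varepsilon^{1/4}.
$$
Hence $\alpha=\mathbb E[KT\mid X]$ has mean at least $1/(16\kappa^4)$, and its negative part has mean at most $C\varepsilon^{1/4}$. Apply Lemma B.2 with $\theta=2$ and $\tau=\Lambda^{-3}$. Since $\Pr_\tau(\text{flip})\le3\varepsilon/\tau\le6\Lambda^{-6}$, we obtain $d\le C\Lambda^{-2}$.

Next we remove the large errors. Let $\tilde f=f$ where $|e|\le\Lambda d$, and $\tilde f=x$ elsewhere. Lemma B.3 gives
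$$
\mathbb E|f-\tilde f|\le Cd/\Lambda,\qquad\text{and hence}\qquad\Pr(|e|>\Lambda d)\le C\Lambda^{-2}.
$$
The map $\tilde f$ satisfies (R1) with $\kappa+1$, and
$$
\|\tilde f-x\|_2\le\theta:=\sqrt\Lambda\,d\le C\Lambda^{-3/2}.
$$
By the first assertion of Lemma B.2, the corresponding function $\tilde\alpha$ satisfies $\mathbb E\tilde\alpha\ge1/2$ and $\mathbb E\tilde\alpha_-\le\mathbb E(\tilde\alpha-1)^2\le C\theta^2$. For $\tau=\theta/\Lambda$,
$$
\Pr\nolimits_\tau(\tilde f\text{ flips})\le2\Pr(|e|>\Lambda d)+3\varepsilon/\tau\le C\Lambda^{-2}.
$$
Lemma B.2 now yields $d(\tilde f)\le C\theta\Lambda^{-2/3}=C\Lambda^{-1/6}d$. Therefore
$$
d\le d(\tilde f)+\mathbb E|f-\tilde f|\le C\Lambda^{-1/6}d,
$$
which is impossible for large $\Lambda$. ∎

*Proof of Corollary 3.2.* The first claim follows from (7) and Theorem 3.1. For the second, let $Q$ be the rank-$m$ orthogonal projection annihilating the subspace. By (5), $\mathbb E|f-Ux|\ge\mathbb E|QUx|\ge c\sqrt{m/D}$ for every orthogonal $U$. Now apply Theorem 3.1. ∎

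**Lemma B.1 (Nearly orthogonal pairs).** *Let $f$ be any normalization and let $0<\tau\le1$. The constants in (a)–(c) are absolute.*

*(a) $\mathbb E_\tau|K|\le C\tau+2\,\mathbb E_\tau[|K|1_{\rm flip}]$.*

*(b) For square-integrable vector-valued $F,G$,*
$$
\big|\mathbb E_\tau\langle F,G'\rangle-\langle\mathbb EF,\mathbb EG\rangle\big|\le CD^{-1}\|F\|_2\|G\|_2 .
$$

*(c) If $g,n$ are $\mathbb R^D$-valued and $n(X)\perp x$, then*
$$
\big|D\,\mathbb E_\tau[\langle f,g'\rangle\langle n,y\rangle]-\mathbb E\langle B_g^\top f,n\rangle\big|\le CD^{-1/2}\|g\|_2\|n\|_2 .
$$

*(d) If $|g|\le2$ and $\mathbb Egg^\top\preceq CI/D$, then*
$$
D\,\mathbb E_\tau\big(\langle g,y\rangle+\langle x,g'\rangle+\langle g,g'\rangle\big)^2\le C\|g\|_2^2 .
$$

*Proof.* Let $|t|\le D^{-1/2}$ and $r^2=t^2+(1-t^2)\xi^2\le1$. By (3),
$$
|P_k(t)|\le\mathbb Er^j\le C_jD^{-j/2}\qquad(k\ge j). \tag{8}
$$
For odd $k$ we have $|\cos k\varphi|\le k|\cos\varphi|$. Also $kr^{k-1}\le(1-r)^{-1}\le2/(1-r^2)$. Taking real parts in Laplace's integral gives, for odd $k$,
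$$
|P_k(t)|\le\frac{2|t|}{1-t^2}\,\mathbb E\frac1{1-\xi^2}=\frac{2|t|}{1-t^2}\cdot\frac{D-3}{D-4}\le C|t|. \tag{9}
$$

(a) Only odd degrees contribute to $\mathbb E_\tau[K\operatorname{sgn}T]$, so (3) and (9) bound it by $C\tau$. Now use $|K|=K\operatorname{sgn}T+2|K|1_{\rm flip}$.

(b) The numbers $\lambda_k=\mathbb E_\tau P_k(t)$ vanish for odd $k$, and
$$
\lambda_0=1,\qquad-\frac1{D-1}\le\lambda_2\le0,\qquad|\lambda_k|\le\frac C{D^2}\quad(k\ge4). \tag{10}
$$
Apply (3) and Cauchy–Schwarz.

(c) Apply (3) to $F=fn^\top$ and $G=gx^\top$, and multiply by $D$. Degree zero contributes $\mathbb E\langle B_g^\top f,n\rangle$. By (10), degrees four and higher contribute $O(D^{-1}\|g\|_2\|n\|_2)$.

For degree two, extend $g_k$ as a homogeneous harmonic polynomial with Jacobian $\nabla g_k$. The polynomial $g_kx^\top-|x|^2\nabla g_k/(D+2k-2)$ is harmonic of degree $k+1$. Consequently,
$$
G_2=g_1x^\top-\frac{\nabla g_1}D+\frac{\nabla g_3}{D+4}.
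$$
The first term is pointwise orthogonal to $F$, because $n\perp x$. Since $\|\nabla g_k\|_2^2=k(D+2k-2)\|g_k\|_2^2$, the other two have norm $O(D^{-1/2}\|g\|_2)$. Finally, $\mathbb E\langle F_2,G_2\rangle=\mathbb E\langle F,G_2\rangle$ and $D|\lambda_2|\le2$.

(d) By (2), $D\,\mathbb E_\tau\langle g,y\rangle^2\le2\|g\|_2^2$, and likewise for $\langle x,g'\rangle$. Part (b) with $F=G=gg^\top$ gives
$$
D\,\mathbb E_\tau\langle g,g'\rangle^2\le D\|\mathbb Egg^\top\|_{\rm HS}^2+C\,\mathbb E|g|^4\le C\|g\|_2^2 .\qquad∎
$$

**Lemma B.2 (Recovering an orthogonal map).** *Let the normalization $f$ satisfy (R1) with $\kappa+1$. Let $\theta\ge\|f-x\|_2$ and $\alpha=\mathbb E[KT\mid X]$. Then $\|\alpha-1\|_2\le C\theta$.*

*Suppose also that $\bar\alpha:=\mathbb E\alpha\ge1/(16\kappa^4)$. Then, for $0<\tau\le\min(\theta,1)$ and $p=\Pr_\tau(\mathrm{flip})$,*
$$
d(f)\le C(\rho+\mathbb E\alpha_-),\qquad \rho:=\theta\Big(\frac\tau\theta+\sqrt p\Big)^{2/3}+\frac\theta{\sqrt D}.
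$$

*Proof.* Put $e=f-x$ and $B=B_f=I+B_e$. Then $\alpha=\langle B^\top f,x\rangle$, so
$$
B^\top f=\alpha x+h,\qquad h\perp x. \tag{11}
$$
Since $B^\top f-x=e+B_e^\top f$, condition (R1) and (4) give $\|\alpha-1\|_2\le C\theta$.

We next bound $h$. Lemma B.1(d) and (6) give $\|K\|_{2,\tau}\le C\theta$. Part (a) then gives $\|K\|_{1,\tau}\le C(\tau+\theta\sqrt p)$. By interpolation,
$$
\|K\|_{6/5,\tau}\le\|K\|_{1,\tau}^{2/3}\|K\|_{2,\tau}^{1/3}\le C\rho .
$$
If $h$ is not almost surely zero, let $n$ be the positive multiple of $|h|^{-4/5}h$ with $\|n\|_6=1$, taken to be zero where $h=0$. Then $n\perp x$ and $\mathbb E\langle h,n\rangle=\|h\|_{6/5}$. Put $Z=\sqrt D\langle n,y\rangle$. By (2),
$$
\|Z\|_{6,\tau}\le C,\qquad\mathbb E_\tau[TZ]=0,\qquad\sqrt D\,\mathbb E_\tau[\langle e,y\rangle Z]=(1+O(D^{-1}))\,\mathbb E\langle e,n\rangle .
$$
Write $K=T+\sqrt D\langle e,y\rangle+\sqrt D\langle f,e'\rangle$, and apply Lemma B.1(c) to the last term. This gives
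$$
\mathbb E_\tau[KZ]=\mathbb E\langle e+B_e^\top f,n\rangle+O(\theta/\sqrt D)=\|h\|_{6/5}+O(\theta/\sqrt D).
$$
Hölder's inequality now yields $\|h\|_{6/5}\le C\rho$.

Multiply (11) by $Dx^\top$ and take expectations:
$$
B^\top B-\bar\alpha I=D\,\mathbb E[(\alpha-\bar\alpha)xx^\top]+B_h .
$$
For symmetric $A$ we have $\operatorname{Var}(Dx^\top Ax)\le2\|A\|_{\rm HS}^2$. By duality, the first term has norm at most $\sqrt2\|\alpha-\bar\alpha\|_2\le C\theta$. For the second, (5) gives
$$
\|B_hx\|_2^2=\mathbb E\langle h,B_hx\rangle\le C\|h\|_{6/5}\|B_hx\|_2 .
$$
Together with (4), these bounds show that $\|B^\top B-\bar\alpha I\|_{\rm HS}\le C\sqrt D\rho$.

Let $U$ be an orthogonal polar factor of $B$. Each singular value $b$ of $B$ satisfies $|b-\sqrt{\bar\alpha}|\le|b^2-\bar\alpha|/\sqrt{\bar\alpha}$. Hence $\|B-\sqrt{\bar\alpha}\,U\|_{\rm HS}\le C\sqrt D\rho$. By (R1) and (11),
$$
\mathbb E\big|\sqrt{\bar\alpha}\,U^\top f-\alpha_+x\big|\le C\rho+\mathbb E\alpha_- .
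$$
Finally, unit vectors $v,x$ satisfy $|v-x|\le2|v-\lambda x|$ for every $\lambda\ge0$. Take $v=U^\top f$ and $\lambda=\alpha_+/\sqrt{\bar\alpha}$. ∎

**Lemma B.3 (Large errors cause flips).** *Let the normalization $f$ satisfy (R1). Put $e=f-x$, and suppose $d:=\mathbb E|e|>0$. For every $\Lambda$ above an absolute constant,*
$$
\mathbb E\big[|e|1_{|e|>\Lambda d}\big]\le C\Big(\varepsilon(f)+\frac d\Lambda+\frac{\Lambda d}D\Big).
$$

*Proof.* Let $s$ range over the numbers $2^j\Lambda d<2$ with $j\ge0$. Let $S_s$ be the event $s<|e|\le2s$. Put $\mu=\sum_ss\Pr(S_s)\le d$. The left side of the claim is at most $2\mu$.

Fix $X$ in $S_s$, and let $\varphi$ be the angle between $f$ and $x$. By (2),
$$
\sqrt D\langle f,y\rangle=T\cos\varphi+\sqrt{D-T^2}\,\xi\sin\varphi,
$$
with $\xi$ distributed as in (3) and independent of $T$. Consider the event
$$
s/4\le|T|\le s/2,\qquad\operatorname{sgn}(T)\sqrt{D-1}\,\xi\le-2 .
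$$
It has probability at least $c_0s$, with $c_0>0$ absolute. On this event,
$$
-\operatorname{sgn}(T)\sqrt D\langle f,y\rangle\ge2\sin\varphi-|T|\cos\varphi\ge s/4 .
$$
For $\varphi\le\pi/2$, the last inequality follows from $\sin\varphi\ge|e|/\sqrt2$. For $\varphi>\pi/2$, it follows from $\sin\varphi+|\cos\varphi|\ge1$.

Thus either the pair flips or $\sqrt D|\langle f,e'\rangle|\ge s/4$. Put $\tau=s/2$ and $\gamma=2/(c_0\Lambda)\le1$. Then
$$
c_0s\Pr(S_s)\le\Pr(\text{flip},S_s)+s\Pr\nolimits_\tau(S_s,|e'|>\gamma s)+\frac{16D}s\,\mathbb E_\tau\big[1_{S_s}\langle f,e'\rangle^21_{|e'|\le\gamma s}\big]. \tag{12}
$$

We have $\Pr(S_s)\le\Pr(|e|>\gamma s)\le1/(\gamma\Lambda)=c_0/2$. By Lemma B.1(b), the second term of (12) is at most
$$
\frac{c_0}2s\Pr(S_s)+\frac CDs\Pr(|e|>\gamma s).
$$
Its sum over $s$ is at most $c_0\mu/2+Cd/(\gamma D)$.

For the third term, apply Lemma B.1(b) to $F=1_{S_s}ff^\top$ and $G=1_{|e|\le\gamma s}ee^\top$. By (R1), the term is at most
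$$
\frac Cs\,\mathbb E\big[|e|^21_{|e|\le\gamma s}\big]+C\big(s\Pr(S_s)\big)^{1/2}\Big(s^{-3}\,\mathbb E\big[|e|^41_{|e|\le\gamma s}\big]\Big)^{1/2}.
$$
Geometric summation and Cauchy–Schwarz bound its sum by $C\gamma d+C\sqrt{\mu\gamma^3d}\le C\gamma d$.

Summing (12) therefore gives $c_0\mu/2\le\varepsilon(f)+C\gamma d+Cd/(\gamma D)$, as required. ∎

### B.2 Proof of Theorem 3.3

*Proof.* LayerNorm gives the upper bound. For the lower bound, it suffices to consider centered $\kappa$-regular maps along a sequence $D\to\infty$ on which $\sqrt D\,\varepsilon(f)$ has a finite limit $\ell$.

By Theorem 3.1, after composing with orthogonal maps we may assume that $e=f-x$ satisfies $\mathbb E|e|\le A/\sqrt D$ for a constant $A$. Each $f$ still takes values in a hyperplane. Fix $\Lambda>2A$, on which constants may now depend, and define
$$
\chi=1_{|e|\le\Lambda/\sqrt D},\qquad v=\sqrt D\,e\chi,\qquad W=\sqrt D\langle v,y\rangle+\sqrt D\langle x,v'\rangle+\langle v,v'\rangle .
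$$
Then $|v|\le\Lambda$ and $\Pr(\chi=0)\le A/\Lambda$. By (6),
$$
W=\sqrt D(K-T)\qquad\text{when }\chi\chi'=1. \tag{13}
$$
Let $\nu_t$ be the sub-probability measure $\Pr(W\in\cdot\,,\ \chi\chi'=1\mid t)$. By (2), $W$ is sub-Gaussian uniformly in $D$, both unconditionally and given any $t$ with $|t|\le D^{-1/2}$. After passing to a subsequence, $\nu_0$ converges weakly and in moments to a sub-Gaussian measure $\nu$.

*The law of $W$ is stable near $t=0$.* Fix an integer $j\ge0$. We have $W=\langle F,G'\rangle$ for $F=(\sqrt Dv,x,v)$ and $G=(x,\sqrt Dv,v)$. Applying (3) to $\chi F^{\otimes j}$ and $\chi G^{\otimes j}$ gives
$$
M_j(t):=\int w^j\,\nu_t(dw)=\sum_kc_kP_k(t),\qquad\sum_k|c_k|\le C_jD^j .
$$
For $|T|\le1$, the terms with $k>2j$ sum to $O(D^{-1/2})$, by (8).

The remaining terms form an orthogonal projection of $M_j$, so their sum has $L^2$ norm at most $\|W^j\|_2\le C_j$. This sum is a polynomial of degree at most $2j$ in $T$. Since the density of $T$ is bounded below on $[-1,1]$, its coefficients are bounded independently of $D$. Hence
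$$
M_j(t)-M_j(0)=O(|T|+D^{-1/2})\qquad(|T|\le1).
$$
A sub-Gaussian measure is determined by its moments. It follows that $\nu_{u/D}\to\nu$ weakly for every fixed $u\in\mathbb R$.

*Counting flips.* The variable $Dt$ has density $(1+o(1))/\sqrt{2\pi D}$ at each fixed $u$. By (13), a pair with $Dt=u$ and $\chi\chi'=1$ flips whenever $u(u+W)<0$. Fatou's lemma and the portmanteau theorem give
$$
\ell\ge\frac1{\sqrt{2\pi}}\int_{\mathbb R}\nu\{w:u(u+w)<0\}\,du=\frac1{\sqrt{2\pi}}\int|w|\,\nu(dw). \tag{14}
$$

*The lost direction.* For $a\in S^{D-1}$, put $\sigma_a=\chi\operatorname{sgn}\langle a,x\rangle$. The map $a\mapsto\mathbb E[\sigma_af]$ is continuous and odd, with values in a space of dimension $D-1$. By the Borsuk–Ulam theorem it has a zero $a$. Write $\sigma=\sigma_a$. By (13) and (3),
$$
\mathbb E[W\sigma\sigma'\mid t=0]=D\sum_kP_k(0)\Big(\|(\sigma f)_k\|_2^2-\|(\sigma x)_k\|_2^2\Big).
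$$
The term $k=0$ equals $-D|\mathbb E\sigma x|^2$, and the term $k=1$ vanishes. By (8) and Cauchy–Schwarz, the other terms total at most $C\|\sigma e\|_2=O(D^{-1/2})$ in absolute value. Moreover,
$$
\sqrt D\,|\mathbb E\sigma x|\ge\sqrt D\,\mathbb E\big[\chi|\langle a,x\rangle|\big]\ge\sqrt{2/\pi}-\sqrt{A/\Lambda}.
$$
Since $|\sigma\sigma'|\le\chi\chi'$, uniform integrability gives
$$
\int|w|\,\nu(dw)\ge\big(\sqrt{2/\pi}-\sqrt{A/\Lambda}\big)^2 .
$$
Insert this into (14) and let $\Lambda\to\infty$. We obtain $\ell\ge(2/\pi)/\sqrt{2\pi}=\sqrt{2/\pi^3}$. ∎

### B.3 Proof of Theorem 3.4

*Proof.* All constants here are absolute. Suppose $\varepsilon(f)\le D^{-7/2}$, and take $\tau=D^{-3/2}$. Then $\Pr_\tau(\text{flip})\le3D^{-2}$. Since $|K|\le\sqrt D$, Lemma B.1(a) gives $\mathbb E_\tau|K|\le CD^{-3/2}$, and therefore $\mathbb E_\tau K^2\le C/D$.

Let $F=ff^\top$ and $w_k=\|F_k\|_2^2$. Then $\langle F,F'\rangle=K^2/D$ and $\sum_kw_k\le1$. By (3) and (10),
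$$
\frac1D+\Big\|\mathbb EF-\frac ID\Big\|_{\rm HS}^2=w_0\le\frac{w_2}{D-1}+\frac C{D^2}.
$$
This gives $\|\mathbb EF-I/D\|_{\rm HS}\le C/D$, which proves (R1). It also gives $w_0\le C/D$ and $w_2\ge1-C/D$.

For (R2), write $F=Q+R$ with $Q=F_2$. Then $\|R\|_2^2=1-w_2\le C/D$. Let $\Gamma_Q$ and $\Gamma_R$ be the second-moment operators of $Q$ and $R$, and put $N=\|\langle Q,Q'\rangle\|_2=\|\Gamma_Q\|_{\rm HS}$. We have
$$
\mathbb E\langle Q,R'\rangle^2=\operatorname{tr}(\Gamma_Q\Gamma_R)\le N\|R\|_2^2,\qquad\|\langle R,R'\rangle\|_2\le\|R\|_2^2 .
$$
Consequently,
$$
\big\|K^2/D-\langle Q,Q'\rangle\big\|_2\le C\big(\sqrt{N/D}+1/D\big). \tag{15}
$$
The polynomial $\langle Q,Q'\rangle$ is homogeneous of degree two in each variable. By (5) and (15),
$$
N\le C\|\langle Q,Q'\rangle\|_1\le C\big(w_0+\sqrt{N/D}+1/D\big),
$$
so $N\le C/D$. Now (15) gives $\mathbb EK^4\le C$, and (1) proves (R2).

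Theorem 3.1 then yields $d(f)\le C\varepsilon(f)$. If $f$ were centered, Corollary 3.2 would give $\varepsilon(f)\ge cD^{-1/2}$, contradicting $\varepsilon(f)\le D^{-7/2}$ for large $D$. ∎
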